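# Recommend-to-Match with Menus: Formulation, Near-Optimal Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A platform recommends demands to suppliers, observes which recommendations are accepted, and then selects a maximum-utility matching. We let each supplier see a menu of demands, with arbitrary recommendation caps on both sides. The expected utility is then neither separable across demands nor submodular.

**Methodology/results:** Suppose every acceptance probability is at most $\bar p$. We show that one linear program (LP), followed by dependent rounding, earns a $1-O(\sqrt{\bar p})$ fraction of the optimum in polynomial time. The loss does not depend on market size, caps, or utilities, and responses may be correlated through a random market state. To our knowledge, only constant factors were known for arbitrary caps, even as $\bar p\to0$. The proof shows that the expected utility is close to an explicit concave function whose value survives rounding. We also prove that a loss of order $(\bar p/\ln(1/\bar p))^{2/3}$ is NP-hard to avoid.

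**Managerial implications:** Platforms with low response rates can optimize overlapping menus without sampling response scenarios. The usual fluid model becomes asymptotically exact once each agent's capacity is divided into suitably unequal slices.

## 1. Introduction

Crowdsourcing platforms protect themselves against rejection by approaching several workers before assigning a job. Liu, Liu, and Qi (2025) formalize this practice as the *recommend-to-match* problem. They show that two natural LP policies can be arbitrarily poor, and they propose a concave exponential surrogate instead. They also observe that the model resembles flexibility design under arc disruptions, and they suggest extending it to richer networks.

Their model shows each supplier at most one demand. The recommended graph is therefore a union of stars, and its value is a sum of expected maxima. This restriction is most costly when responses are rare: a supplier who accepts one job in a hundred will almost always remain idle.

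Menus remove the restriction but couple the demands, because one acceptance can rearrange a long chain of assignments. Diminishing returns also fail. On a three-edge path with unit utilities and the middle edge present, either outer edge alone adds nothing, while the two together add one match.

We ask whether a tractable deterministic model can still produce near-optimal recommendations. Our contributions are as follows.

1. **A concave description of the objective.** For arbitrary pair-specific utilities, the expected value of the final matching is within a factor $1\pm O(\sqrt{\bar p})$ of an explicit concave function (Theorem 1). A maximum-flow LP represents this function to any desired accuracy (Proposition 1).
2. **Rounding under two-sided caps.** Any rounding that preserves marginals and is negatively correlated at each agent loses only $O(\sqrt{\bar p})$ (Theorem 2). Nothing is required of the dependence between disjoint pairs.
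3. **A near-optimal policy.** Our main result is a polynomial-time $(1-O(\sqrt{\bar p}))$-approximation that respects every cap (Theorem 3).
4. **A hardness bound.** A loss of order $(\bar p/\ln(1/\bar p))^{2/3}$ is NP-hard to avoid (Theorem 4). Menus are thus harder than single offers with uncapped demands, where a loss of $\bar p/2$ is achievable (Ekbatani et al. 2026).

The guarantee concerns low acceptance probabilities. It says nothing at the levels in the freight case study of Liu et al. (2025).

## 2. Literature Review

Three lines of work are closest to ours.

### 2.1. Recommendation and Menu Design

For general utilities, the guarantee of Liu et al. (2025) has leading term $\underline p/(1-(1-\bar p)^\theta)$. Here $\underline p$ is the smallest acceptance probability and $\theta$ is the cap per demand. This term tends to $1/\theta$ as a common acceptance probability vanishes.

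Ekbatani et al. (2026) study single offers without a cap on demands. They prove APX-hardness, slightly exceed the ratio $1-1/e$, and obtain $(1-e^{-\bar p})/\bar p$ from a concave relaxation. The last result is the closest precedent for ours, but its objective separates across demands. El Housni and Hennebelle (2026) give constant factors for related broadcast and two-sided assortment models. Menu offering has been studied through bilevel and sample-average formulations (Mofidi and Pazour 2019, Horner et al. 2021).

### 2.2. Stochastic Matching with Limited Queries

Blum et al. (2013) optimize the set of tested edges when each vertex allows two tests. The bipartite probing algorithm of Bansal et al. (2012) selects its candidate edges in advance by dependent rounding, so it gives a constant factor for our problem under independent responses. Nuti and Vondrák (2023) show that, for vanishing edge probabilities, the best possible guarantee relative to a fractional matching is about $0.544$.

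Stochastic matching sparsifiers attain a $1-\zeta$ fraction of the omniscient optimum (Behnezhad and Derakhshan 2020, Behnezhad 2026; see also arXiv:2612.26918). They choose their own degree bound, which must be $\Omega(1/(p\zeta))$ for edge probability $p$. We take the caps as given and compete with the best design that obeys them.

### 2.3. Matchings in Sparse Random Graphs

Limits of optimal matchings are known for many random graph families (Karp and Sipser 1981, Aldous 2001, Bordenave et al. 2013, Enriquez et al. 2024). With unit utilities and two agent types, our concave function reduces to the limit formula of Ameen et al. (2026). Its stationarity conditions are the cavity equations of that literature. Optimization needs a finite-market estimate that holds uniformly over designs and utility scales, which Theorem 1 supplies.

We borrow several devices. Splitting utilities into levels is due to Kao et al. (2001). Interpolating between edges and independent external fields follows Guerra (2003) and Franz and Leone (2003). Weakening dependence by a small random perturbation is also standard in that area (e.g., Montanari 2008). Our rounding proof uses the familiar threshold coupling for bipartite vertex cover, and our reduction exploits square-root risk pooling (Eppen 1979).

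## 3. Model and Analysis

We state the problem, examine the fluid benchmark, and then develop and analyze our policy. Proofs appear in the appendix.

### 3.1. Problem Description and Formulation

Let $\mathcal A^D$ and $\mathcal A^S$ be finite sets of demands and suppliers. Write $V$ for their union and $E=\mathcal A^D\times\mathcal A^S$ for the set of pairs. Agent $v$ may take part in at most $\theta_v$ recommendations, where $\theta_v$ is a positive integer. Define

$$\mathcal P=\Big\{x\in[0,1]^E:\ \sum_{e\ni v}x_e\le\theta_v\ \ \forall v\in V\Big\}.$$

After the platform chooses its recommendations, a market state $z$ is drawn with probability $\nu_z$ from an explicitly listed set $\mathcal Z$. In state $z$, pair $ij$ has utility $u^z_{ij}\ge0$ and is accepted with probability $p^z_{ij}\le\bar p$. Responses are independent given the state. The platform sees the accepted pairs and their utilities before matching. All input data are rational.

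Let $M(G)$ be the maximum utility of a matching in $G$, and let $G(x)$ consist of the recommended pairs that are accepted. The problem is

$$\textbf{[SP]}\qquad \mathrm{OPT}=\max_{x\in\mathcal P\cap\{0,1\}^E}\mathrm{Obj}(x),\qquad \mathrm{Obj}(x)=\mathbb E\,M(G(x)).$$

The independent-response model of Liu et al. (2025) has one state, $\theta_i=\theta$ for demands, and $\theta_j=1$ for suppliers.

We assume $0<\bar p\le1/10$ and set

$$\lambda^z_{ij}=-\ln(1-p^z_{ij}),\qquad \delta=-\ln(1-\bar p)\le\frac19,\qquad \varepsilon=\sqrt\delta,\qquad \rho=\frac{1+\varepsilon}{1-\varepsilon}.$$

### 3.2. Deterministic Approximation Benchmark

With one state, the fluid LP maximizes $\sum_eu_ey_e$ subject to $x\in\mathcal P$, $0\le y_e\le p_ex_e$, and $\sum_{e\ni v}y_e\le1$ for every agent.

Small probabilities do not make this LP reliable. Take one demand with cap $N^2$ and two groups of $N^2$ suppliers. The first group has probability $1/N$ and utility $1$. The second has probability $1/N^2$ and utility $1+1/N$. The unique fluid optimum recommends the second group. As $N\to\infty$, its true value tends to $1-1/e$, while the value of the first group tends to $1$.

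### 3.3. Sliced LP Approximation

We first treat integer utilities in $\{0,\dots,U\}$. Theorem 3 removes this restriction.

#### 3.3.1. A Concave Surrogate

Fix a state and omit $z$. Given rates $\lambda\in\mathbb R_+^E$, place an independent $\mathrm{Poisson}(\lambda_e)$ number of parallel edges on each pair $e$. Let $W(\lambda)$ be the expected value of $M$ in this graph. Parallel copies do not affect $M$, so every binary $x$ satisfies

$$\mathrm{Obj}(x)=\sum_z\nu_zW^z(\lambda^zx),\tag{1}$$

where products of vectors are coordinatewise.

Let $h(a)=1-a+a\ln a$, with $h(0)=1$. This function is convex and decreasing on $[0,1]$. For $a\in[0,1]^{V\times\{1,\dots,U\}}$, define

$$\Psi(\lambda,a)=\sum_{v\in V}\sum_{t=1}^Uh(a_{v,t})+\sum_{ij\in E}\lambda_{ij}\sum_{t=1}^{u_{ij}}a_{i,t}\,a_{j,u_{ij}+1-t},\qquad \Phi(\lambda)=\min_a\Psi(\lambda,a).\tag{2}$$

One can read $a_{v,t}$ as the probability that agent $v$ has marginal value below $t$. As a minimum of affine functions, $\Phi$ is concave in $\lambda$.

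We call $\omega=(v,t)$ a *site*. Each product in (2) is a *link*. It has rate $\lambda_{ij}$ and joins a demand site to a supplier site.

**Lemma 1.** *Some minimizer $a$ in (2) is nondecreasing in $t$ for every agent. Every minimizer satisfies*

$$a_{v,t}=e^{-b_{v,t}},\qquad\text{where}\quad b_{v,t}=\sum_{k:\,u_{vk}\ge t}\lambda_{vk}\,a_{k,u_{vk}+1-t},$$

*as well as $\sum_\omega(1-a_\omega)\le2\Phi(\lambda)$.*

#### 3.3.2. Approximation Formulation

Fix an integer $L\ge2$. Divide the unit capacity of each site into $L$ slices, with capacities

$$c_k=h\Big(\frac{k-1}{L}\Big)-h\Big(\frac kL\Big),\qquad k=1,\dots,L.$$

Spread the rate of each link evenly over the $L^2$ arcs between its end slices. The resulting flow problem is

$$
\begin{aligned}
\textbf{[S-LP]}\qquad\max\ \ &\sum_z\nu_z\sum_{ij\in E}\sum_{t=1}^{u^z_{ij}}\sum_{k,l=1}^Ly^z_{ij,t,k,l}\\
\text{s.t.}\ \ &\sum_{j:\,u^z_{ij}\ge t}\ \sum_ly^z_{ij,t,k,l}\le c_k&&\forall z,i,t,k,\\
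&\sum_{i:\,u^z_{ij}\ge t}\ \sum_ky^z_{ij,\,u^z_{ij}+1-t,\,k,l}\le c_l&&\forall z,j,t,l,\\
&0\le y^z_{ij,t,k,l}\le\lambda^z_{ij}x_{ij}/L^2&&\forall z,ij,t,k,l,\\
&x\in\mathcal P.
\end{aligned}
$$

**Proposition 1.** *Let $\kappa_L=7(1+\ln L)/L$. For fixed $x$, the maximum total flow in state $z$ lies between $\Phi^z(\lambda^zx)$ and $(1+\kappa_L)\Phi^z(\lambda^zx)$.*

Our policy solves S-LP and applies the dependent rounding of Gandhi et al. (2006) to $x$. That procedure runs in polynomial time and returns a random binary vector $X$ with three properties:

- **(R1)** $\mathbb EX_e=x_e$ for every pair.
- **(R2)** $\sum_{e\ni v}X_e\le\lceil\sum_{e\ni v}x_e\rceil$ for every agent, with probability one.
- **(R3)** $\mathrm{Cov}(X_e,X_f)\le0$ for distinct pairs that share an agent.

#### 3.3.3. Approximation Performance Analysis

We first compare the surrogate with the stochastic objective.

**Theorem 1.** *For every $\delta\in(0,1/9]$, all nonnegative integer utilities, and all rates $\lambda\in[0,\delta]^E$,*

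$$\rho^{-1}\Phi(\lambda)\le W(\lambda)\le\rho\,\Phi(\lambda).$$

No bound is needed on an agent's total rate or on the spread of utilities.

Concavity works against rounding, and (R3) leaves disjoint pairs arbitrarily correlated. The next result shows that the loss is nevertheless small.

**Theorem 2.** *Under the conditions of Theorem 1, let $X$ be any random binary vector satisfying (R1) and (R3). Then*

$$\mathbb E\,\Phi(\lambda X)\ge\rho^{-1}\Phi(\lambda x).$$

Combining these estimates with a rescaling of the utilities gives our main result.

**Theorem 3.** *For every $\zeta\in(0,1)$, a randomized algorithm runs in time polynomial in the input length and $1/\zeta$, always returns a feasible solution $X$ of SP, and satisfies*

$$\mathbb E\,\mathrm{Obj}(X)\ge\Big(1-6\sqrt{-\ln(1-\bar p)}-\zeta\Big)\mathrm{OPT}.$$

In a homogeneous market, the caps matter to first order only through the total number of recommendations they allow.

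**Corollary 1.** *Consider one state with $n_D$ demands and $n_S$ suppliers. Suppose all utilities equal $1$, all probabilities equal $\bar p$, and the two sides have caps $\theta^D$ and $\theta^S$. Let $N=\min\{\theta^Dn_D,\theta^Sn_S,n_Dn_S\}$ and*

$$\Gamma=\min_{a,a'\in[0,1]}\big\{n_Dh(a)+n_Sh(a')+\delta Naa'\big\}.$$

*Then $\rho^{-2}\Gamma\le\mathrm{OPT}\le\rho\Gamma$.*

### 3.4. Limits of Approximation

A loss polynomial in $\bar p$ is unavoidable.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently small fixed $\bar p$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor*

$$1-c\left(\frac{\bar p}{\ln(1/\bar p)}\right)^{2/3}.$$

*This holds with one state and unit utilities.*

Up to logarithmic factors, the best achievable loss therefore lies between $\bar p^{2/3}$ and $\bar p^{1/2}$.

**Remark 1.** The bound $\bar p$ must hold within each state, since small marginal probabilities are not enough. Given a maximum coverage instance with budget $k$, create one demand with cap $k$ and one unit-utility supplier per set. With probability $\bar p$, draw a uniform element and let exactly the sets containing it accept. Otherwise, nobody accepts. The objective is proportional to coverage, so every constant ratio above $1-1/e$ is NP-hard (Feige 1998).

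## 4. Concluding Remarks

Menus destroy the separability and submodularity of recommend-to-match. When acceptances are individually unlikely, approximate concavity takes their place, and a single LP yields near-optimal recommendations under arbitrary caps.

Three questions remain. We have not determined the optimal exponent between $1/2$ and $2/3$. Our proof uses bipartiteness and one-to-one final matches, so nonbipartite markets and suppliers with several vehicles need further ideas. Finally, S-LP is polynomial but large, and we have not tested it numerically. Its accuracy at moderate acceptance probabilities deserves empirical study.

## References

Aldous DJ (2001) The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms* 18.

Ameen T, Sentenac F, Yu SH (2026) Flexibility allocation in random bipartite matching markets: Exact matching rates and dominance regimes. arXiv:2604.02295.

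Bansal N, Gupta A, Li J, Mestre J, Nagarajan V, Rudra A (2012) When LP is the cure for your matching woes: Improved bounds for stochastic matchings. *Algorithmica* 63.

Behnezhad S (2026) Stochastic matching with polynomial degree. arXiv:2611.03367.

Behnezhad S, Derakhshan M (2020) Stochastic weighted matching: (1−ε) approximation. *FOCS*.

Blum A, Gupta A, Procaccia AD, Sharma A (2013) Harnessing the power of two crossmatches. *EC*.

Bordenave C, Lelarge M, Salez J (2013) Matchings on infinite graphs. *Probability Theory and Related Fields* 157.

Ekbatani F, Niazadeh R, et al. (2026) Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms. arXiv:2603.21533.

El Housni O, Hennebelle U (2026) A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

Enriquez N, Liu M, Ménard L, Perchet V (2024) Optimal unimodular matchings. arXiv:2407.03141.

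Eppen GD (1979) Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science* 25.

Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Franz S, Leone M (2003) Replica bounds for optimization problems and diluted spin systems. *Journal of Statistical Physics* 111.

Gandhi R, Khuller S, Parthasarathy S, Srinivasan A (2006) Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53.

Goldstein L (2010) Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.

Guerra F (2003) Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics* 233.

Horner H, Pazour J, Mitchell JE (2021) Optimizing driver menus under stochastic selection behavior for ridesharing and crowdsourced delivery. *Transportation Research Part E* 153.

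Kao MY, Lam TW, Sung WK, Ting HF (2001) A decomposition theorem for maximum weight bipartite matchings. *SIAM Journal on Computing* 31.

Karp RM, Sipser M (1981) Maximum matchings in sparse random graphs. *FOCS*.

Liu H, Liu S, Qi M (2025) Recommend-to-match with random supply rejections: Formulation, approximation, and analysis. arXiv:2510.19122.

Mofidi SS, Pazour JA (2019) When is it beneficial to provide freelance suppliers with choice? A hierarchical approach for peer-to-peer logistics platforms. *Transportation Research Part B* 126.

Montanari A (2008) Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Nuti P, Vondrák J (2023) Towards an optimal contention resolution scheme for matchings. *IPCO*.

Petrank E (1994) The hardness of approximation: Gap location. *Computational Complexity* 4.

*Settling the query complexity of weighted stochastic matching* (2026). arXiv:2612.26918.

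Shapley LS (1962) Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9.

## Appendix: Technical Proofs

### A.1. Proof of Lemma 1

A minimizer exists by compactness. Sort each agent's coordinates in increasing order. This leaves the $h$-terms unchanged. A pair with utility $u$ now uses the $u$ smallest coordinates of each endpoint, in opposite orders. By the rearrangement inequality, its term does not increase.

Coordinate $a_\omega$ enters $\Psi$ through $h(a_\omega)+b_\omega a_\omega$. Since $h'(a)=\ln a$, every $b\ge0$ satisfies

$$h(a)+ba\ge1-e^{-b},\qquad\text{with equality exactly at }a=e^{-b}.\tag{3}$$

This gives the fixed-point equation. It also gives $1-a_\omega=h(a_\omega)+b_\omega a_\omega$. Summing over sites counts each $h$-term once and each link twice, so the sum is at most $2\Phi(\lambda)$. ∎

### A.2. Proof of Proposition 1

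By max-flow/min-cut duality, the flow value is the minimum cost of a set $C$ of slices. The cost is the capacity of $C$ plus that of all arcs with neither end in $C$.

Let $a_\omega$ be the fraction of the slices at $\omega$ that lie outside $C$. The arc cost equals the link sum in $\Psi(\lambda^zx,a)$. Because $c_1\ge\dots\ge c_L$, the cheapest choice at $\omega$ puts the last slices in $C$, at cost $h(a_\omega)$. The flow value is therefore the minimum of $\Psi$ over the grid $\{0,1/L,\dots,1\}$, and so is at least $\Phi$.

For the upper bound, take a minimizer of (2). Round coordinates at least $1/2$ up to the grid, and round the others down. Each product grows by a factor of at most $(1+2/L)^2\le1+\kappa_L$. An $h$-term grows only if its coordinate is below $1/2$. Such a term exceeds $h(1/2)>1/7$, and by convexity it grows by at most $h(0)-h(1/L)=(1+\ln L)/L$. Thus every term grows by a factor of at most $1+\kappa_L$. ∎

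### A.3. Proof of Theorem 1

We proceed in five steps. Steps 1 and 2 express the matching value through local quantities and an error term. Step 3 controls the error. Steps 4 and 5 prove the two inequalities.

We allow graphs to contain *outside options*, which are edges with a single endpoint. An option is equivalent to an edge leading to a private extra agent on the other side. We write $G-v$ for deletion of an agent, $G\setminus e$ for deletion of one edge, and $G[K]$ for an induced subgraph. For an agent $v$, an edge $e$, a demand $i$, and a supplier $j$, put

$$
\begin{aligned}
d_v(G)&=M(G)-M(G-v),\\
\Delta_e(G)&=M(G)-M(G\setminus e),\\
I_{ij}(G)&=M(G)-M(G-i)-M(G-j)+M(G-i-j),\\
g_{ij}(G)&=\big(u_{ij}-M(G)+M(G-i-j)\big)^+.
\end{aligned}
$$

The last quantity is the gain from adding an edge $ij$.

Shapley (1962) proves that agents on opposite sides are complements and agents on the same side are substitutes:

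$$I_{ij}(G)\ge0,\qquad d_k(G-v)\ge d_k(G)\quad\text{for distinct }k,v\text{ on the same side}.\tag{4}$$

We also use the following identity for nonnegative integers $d,d'$:

$$(u-d-d')^+=\sum_{t=1}^u\mathbf 1\{d<t\}\,\mathbf 1\{d'<u+1-t\}.\tag{5}$$

*Step 1: A deterministic identity.* An edge $e=vk$ makes the *offer* $u_e-d_k(G-v)$ to $v$. An outside option offers its own utility. List all offers to $v$ together with two zeros. The largest entry is $d_v$. Let $r_v$ be the second largest.

Deleting an edge at $v$ leaves $G-v$ unchanged, and hence leaves the other offers unchanged. It follows that $\sum_{e\ni v}\Delta_e=d_v-r_v$.

Fix an optimal matching $\mathcal M$. Edges outside $\mathcal M$ have $\Delta_e=0$, and unmatched agents have $d_v=r_v=0$. If $e\in\mathcal M$ covers $v$, then $d_v=r_v+\Delta_e$.

An outside option $e\in\mathcal M$ at $v$ has $u_e=d_v=r_v+\Delta_e$. An edge $e=ij\in\mathcal M$ has $u_e=M(G)-M(G-i-j)$, so

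$$I_{ij}(G\setminus e)=d_i+d_j-\Delta_e-u_e=r_i+r_j+\Delta_e-u_e.$$

Summing over $\mathcal M$ gives

$$M(G)=\sum_vr_v+\sum_e\Delta_e-\sum_{e=ij\in\mathcal M}I_{ij}(G\setminus e).\tag{6}$$

*Step 2: Expectations in a Poisson graph.* Let $G$ have independent Poisson edge counts with rates $\lambda'_{ij}$. Let it also have independent Poisson counts of outside options with utilities in $\{1,\dots,U\}$.

Given $G-v$, the number of offers to $v$ that are at least $t$ is Poisson. Its mean is

$$\beta_{v,t}=\sum_{k\in G}\lambda'_{vk}\mathbf 1\{u_{vk}-d_k(G-v)\ge t\}+\big(\text{rate of options at }v\text{ with utility}\ge t\big).$$

Put $A_{v,t}(G)=e^{-\beta_{v,t}}$. Then

$$\Pr(d_v<t\mid G-v)=A_{v,t},\qquad\Pr(r_v\ge t\mid G-v)=h(A_{v,t}).\tag{7}$$

A Poisson variable $N$ with mean $s$ satisfies

$$\mathbb E[Nf(N-1)]=s\,\mathbb Ef(N),\qquad\frac{d}{ds}\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)].\tag{8}$$

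In particular, the copies of pair $ij$ contribute $\lambda'_{ij}\mathbb Eg_{ij}$ to $\mathbb E\sum_e\Delta_e$.

By (4), the last sum in (6) is nonnegative and is at most the same sum taken over all two-ended edges. Taking expectations and applying (7) and (8), we obtain

$$0\le\mathbb E\Big[\sum_{v,t}h(A_{v,t})+\sum_e\Delta_e\Big]-\mathbb EM(G)\le\sum_{ij}\lambda'_{ij}\,\mathbb EI_{ij}(G).\tag{9}$$

*Step 3: Random deletion controls the error.* Draw $\sigma$ uniformly from $[1-2\varepsilon,1]$. Let $K$ contain all demands, and each supplier independently with probability $\sigma$. These draws are independent of the graph.

Fix $G$. Let $P_v$ be the utility of the best outside option at $v$, or zero if there is none. Put $J(G)=M(G)-\sum_{v\in G}P_v$. This is the maximum weight of a matching of two-ended edges under the reduced weights $u_{ij}-P_i-P_j$. We claim that

$$\mathbb E_KJ(G[K])\ge(1-\varepsilon)J(G),\qquad\mathbb E_K\sum_{i,j\in K}I_{ij}(G[K])\le\frac{J(G)}{2\varepsilon}.\tag{10}$$

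The first inequality holds because each edge survives with probability $1-\varepsilon$. For the second, define

$$T(\sigma)=\mathbb E\Big[\sum_{i\in\mathcal A^D}\big(d_i(G[K])-P_i\big)\ \Big|\ \sigma\Big].$$

Each summand equals $J(G[K])-J(G[K]-i)$. It is nonnegative and is at most the reduced weight assigned to $i$ in an optimal matching. Hence $0\le T\le J(G)$.

Differentiating the product measure gives $T'(\sigma)=\sum_{ij}\mathbb E[I_{ij}(G[K\cup\{j\}])\mid\sigma]\ge0$. Consequently,

$$\mathbb E\Big[\sum_{i,j\in K}I_{ij}(G[K])\ \Big|\ \sigma\Big]=\sigma T'(\sigma)\le T'(\sigma).$$

Averaging over an interval of length $2\varepsilon$ proves (10).

*Step 4: Lower bound on $W$.* Let $G$ have rates $\lambda$ and no outside options. Define the random trial point

$$\bar A_{v,t}=A_{v,t}(G[K\cup\{v\}]).$$

Fix a pair $ij$ and let $H=G[K\cup\{j\}]$. By (4), removing $j$ cannot increase $\beta_{i,t}$, and removing $i$ cannot increase $\beta_{j,t}$. Therefore

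$$\bar A_{i,t}\le A_{i,t}(H-j),\qquad\bar A_{j,t}\le A_{j,t}(H-i).$$

Given $K$ and $H-i-j$, the variables $d_i(H-j)$ and $d_j(H-i)$ depend on disjoint sets of edges and are independent. Conditionally on $\sigma$, equations (5) and (7) thus give

$$\mathbb E\sum_{t=1}^{u_{ij}}\bar A_{i,t}\bar A_{j,u_{ij}+1-t}\le\mathbb E\big(u_{ij}-d_i(H-j)-d_j(H-i)\big)^+\le\mathbb E\big[g_{ij}(H)+I_{ij}(H)\big].$$

The last inequality uses $M(H)-M(H-i-j)=d_i(H-j)+d_j(H-i)+I_{ij}(H)$.

Given $\sigma$, the event $j\in K$ has probability $\sigma$ and is independent of $H$. Multiplying $\Phi(\lambda)\le\mathbb E[\Psi(\lambda,\bar A)\mid\sigma]$ by $\sigma\le1$ therefore yields

$$\sigma\Phi(\lambda)\le\mathbb E\Big[\sum_{v\in K,\,t}h(A_{v,t})+\sum_{i,j\in K}\lambda_{ij}(g_{ij}+I_{ij})\ \Big|\ \sigma\Big],$$

where all quantities on the right refer to $G[K]$. Apply (8) and (9) for each $K$, average over $\sigma$, and use (10):

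$$(1-\varepsilon)\Phi(\lambda)\le\mathbb EM(G[K])+2\delta\,\mathbb E\sum_{i,j\in K}I_{ij}(G[K])\le(1+\varepsilon)W(\lambda).$$

*Step 5: Upper bound on $W$.* Take the nondecreasing minimizer $a=e^{-b}$ of Lemma 1, and set $b_{v,U+1}=0$. For $\tau\in[0,1]$, let $G_\tau$ have edge rates $\tau\lambda$. Give each agent $v$ outside options of utility $t$ at rate $(1-\tau)(b_{v,t}-b_{v,t+1})\ge0$.

Write $H=G_\tau[K]$ and $\phi(\tau)=\mathbb EM(H)$. The function $\phi$ is smooth, because $M$ depends only on which of finitely many edge types are present.

Adding an option of utility $t$ at $v$ gains $(t-d_v)^+$. Define

$$
\begin{aligned}
\Lambda(\tau)&=\mathbb E\sum_{i,j\in K}\lambda_{ij}\,g_{ij}(H),\\
Q(\tau)&=\mathbb E\sum_{v\in K,\,t}(b_{v,t}-b_{v,t+1})(t-d_v(H))^+=\mathbb E\sum_{v\in K,\,t}b_{v,t}A_{v,t}(H).
\end{aligned}
$$

The last equality follows from summation by parts and (7). By (8),

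$$\phi'=\Lambda-Q,\qquad\mathbb E\sum_e\Delta_e(H)=\tau\Lambda+(1-\tau)Q=\tau\phi'+Q.$$

Let $R(\tau)=\tau\,\mathbb E\sum_{i,j\in K}\lambda_{ij}I_{ij}(H)$, and note that $\phi(0)=\mathbb E\sum_{v\in K,t}(1-e^{-b_{v,t}})$. Inequalities (9) and (3) give

$$\phi(\tau)\ge\mathbb E\sum_{v\in K,\,t}\big[h(A_{v,t})+b_{v,t}A_{v,t}\big]+\tau\phi'(\tau)-R(\tau)\ge\phi(0)+\tau\phi'(\tau)-R(\tau).\tag{11}$$

For $\tau>0$, put $\psi(\tau)=\big(\phi(\tau)-(1-\tau)\phi(0)\big)/\tau$. Since $1-e^{-(1-\tau)b}\ge(1-\tau)(1-e^{-b})$, we have $\mathbb E\sum_{v\in K}P_v\ge(1-\tau)\phi(0)$. Hence $\mathbb EJ(H)\le\tau\psi(\tau)$. Using both parts of (10),

$$R(\tau)\le\frac{\tau\delta\,\mathbb EJ(G_\tau)}{2\varepsilon}\le\frac{\tau\varepsilon\,\mathbb EJ(H)}{2(1-\varepsilon)}\le\frac{3\varepsilon}{4}\,\tau^2\psi(\tau).$$

Now $\tau^2\psi'=\tau\phi'-\phi+\phi(0)$, so (11) implies $\psi'\le(3\varepsilon/4)\psi$. Because $e^{3\varepsilon/4}\le1+\varepsilon$ for $\varepsilon\le1/3$,

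$$\psi(1)\le(1+\varepsilon)\,\psi(0^+).$$

At $\tau=1$ there are no outside options, so (10) gives $\psi(1)=\phi(1)\ge(1-\varepsilon)W(\lambda)$.

At $\tau=0$, the variables $d_v=P_v$ are independent, and $A_{v,t}=a_{v,t}$. By (3) and (5),

$$\psi(0^+)=\phi(0)-Q(0)+\Lambda(0)=\mathbb E\Big[\sum_{v\in K,\,t}h(a_{v,t})+\sum_{i,j\in K}\lambda_{ij}\sum_{t=1}^{u_{ij}}a_{i,t}a_{j,u_{ij}+1-t}\Big]\le\Phi(\lambda).$$

Thus $(1-\varepsilon)W(\lambda)\le(1+\varepsilon)\Phi(\lambda)$. ∎

### A.4. Proof of Theorem 2

For each outcome of $X$, choose a minimizer $a=a(X)$ for the rates $\lambda X$. Let $q_\omega(\alpha)=\Pr(a_\omega\le\alpha)$. We use these distribution functions to build a trial point for $\lambda x$.

A link $\ell$ inherits $\lambda_\ell$, $x_\ell$, and $X_\ell$ from its pair. Distinct links at one site come from distinct pairs that share an agent, so (R3) applies to them. All integrals below are over $[0,1]$.

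*Step 1: A trial point.* Draw $\eta$ uniformly from $(0,1-\varepsilon)$ and set

$$\tilde a_\omega=\begin{cases}\min\{\alpha:q_\omega(\alpha)\ge\eta\}&\text{at a demand site},\\ \min\{\alpha:q_\omega(\alpha)\ge1-\varepsilon-\eta\}&\text{at a supplier site}.\end{cases}$$

Then $\Pr(\tilde a_\omega\le\alpha)\le q_\omega(\alpha)/(1-\varepsilon)$. Since $h(a)=\int\ln(1/\alpha)\mathbf 1\{a\le\alpha\}\,d\alpha$,

$$(1-\varepsilon)\,\mathbb Eh(\tilde a_\omega)\le\mathbb Eh(a_\omega).\tag{12}$$

Let $\ell$ join demand site $\omega$ to supplier site $\omega'$. The events $\tilde a_\omega>\alpha$ and $\tilde a_{\omega'}>\alpha'$ both occur exactly when $q_\omega(\alpha)<\eta<1-\varepsilon-q_{\omega'}(\alpha')$. Hence

$$(1-\varepsilon)\,\mathbb E[\tilde a_\omega\tilde a_{\omega'}]=\iint\big(1-\varepsilon-q_\omega(\alpha)-q_{\omega'}(\alpha')\big)^+d\alpha\,d\alpha'.\tag{13}$$

*Step 2: Comparison on one link.* Write $B_\omega(\alpha)=\mathbf 1\{a_\omega\le\alpha\}$ and $\chi_\ell(\alpha,\alpha')=\mathbf 1\{q_\omega(\alpha)+q_{\omega'}(\alpha')<1-\varepsilon\}$. Omitting the arguments $\alpha$ and $\alpha'$, we have

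$$(1-B_\omega)(1-B_{\omega'})\ge\chi_\ell\,(1-B_\omega-B_{\omega'}).$$

Multiply by $X_\ell$ and take expectations. By (R1),

$$
\begin{aligned}
\mathbb E\big[X_\ell(1-B_\omega)(1-B_{\omega'})\big]\ge{}&x_\ell\,(1-\varepsilon-q_\omega-q_{\omega'})^+\\
&+\chi_\ell\Big[\frac{\varepsilon x_\ell}2-\mathrm{Cov}(X_\ell,B_\omega)\Big]+\chi_\ell\Big[\frac{\varepsilon x_\ell}2-\mathrm{Cov}(X_\ell,B_{\omega'})\Big].
\end{aligned}\tag{14}
$$

The left side integrates over $(\alpha,\alpha')$ to $\mathbb E[X_\ell a_\omega a_{\omega'}]$.

*Step 3: Collecting the errors at each site.* Multiply (14) by $\lambda_\ell$, integrate, and sum over links. Fix a site $\omega$ and its threshold $\alpha$. For a link $\ell$ at $\omega$, let $\gamma_\ell\in[0,1]$ be the integral of $\chi_\ell$ over the threshold at the other end. Put

$$Y=\sum_{\ell\ni\omega}\lambda_\ell\gamma_\ell X_\ell.$$

The coefficients are deterministic and lie in $[0,\delta]$, so (R3) gives $\mathrm{Var}\,Y\le\varepsilon^2\mathbb EY$. By Cauchy–Schwarz, the bracketed terms that belong to $(\omega,\alpha)$ total

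$$\frac\varepsilon2\mathbb EY-\mathrm{Cov}(Y,B_\omega(\alpha))\ge\frac\varepsilon2\mathbb EY-\varepsilon\sqrt{q_\omega(\alpha)\,\mathbb EY}\ge-\frac\varepsilon2q_\omega(\alpha).$$

Since $\int q_\omega=\mathbb E(1-a_\omega)$, equations (12)–(14) and Lemma 1 yield

$$(1-\varepsilon)\,\mathbb E\Psi(\lambda x,\tilde a)\le\mathbb E\Phi(\lambda X)+\frac\varepsilon2\sum_\omega\mathbb E(1-a_\omega)\le(1+\varepsilon)\,\mathbb E\Phi(\lambda X).$$

The left side is at least $(1-\varepsilon)\Phi(\lambda x)$. ∎

### A.5. Proof of Theorem 3

*Step 1: Integer utilities.* Put $\bar\Phi(x)=\sum_z\nu_z\Phi^z(\lambda^zx)$. Let $x^\star$ solve SP, let $\bar x$ solve S-LP, and let $X$ be the dependent rounding of $\bar x$. Property (R2) makes $X$ feasible.

Apply Theorem 1 with (1), then Theorem 2, then Proposition 1, and then Theorem 1 again:

$$\mathbb E\,\mathrm{Obj}(X)\ge\frac{\mathbb E\bar\Phi(X)}\rho\ge\frac{\bar\Phi(\bar x)}{\rho^2}\ge\frac{\bar\Phi(x^\star)}{\rho^2(1+\kappa_L)}\ge\frac{\mathrm{OPT}}{\rho^3(1+\kappa_L)}.\tag{15}$$

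*Step 2: Reducing the number of utility levels.* Let $\xi=\zeta/20$ and $n=|E||\mathcal Z|$. Absorb $\nu_z$ into the utilities of state $z$, so that the objective is a plain sum over states. Put $B=\max_{e,z}p^z_eu^z_e$. Recommending a single pair is feasible, so $B\le\mathrm{OPT}$. We may assume $B>0$.

Let $T=nB/\xi^2$, and call $(e,z)$ *rare* if $u^z_e>T$. Replace its utility by $T$ and its probability by $p^z_eu^z_e/T$. Both before and after this change, the rare probabilities sum to at most $\xi^2$.

Fix a design and a state. Let $S$ be the expected matching value on the recommended nonrare pairs, plus the sum of $p^z_eu^z_e$ over the recommended rare pairs. The change preserves $S$. In either instance, the value of this state is at most $S$. It is also at least $(1-\xi^2)S$: use the nonrare matching when no rare pair is accepted, and use the rare pair when exactly one is accepted.

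Next, round all utilities down to multiples of $\xi B/n$. This costs any design at most $\xi B$. The new objective $\mathrm{Obj}'$ satisfies, for every design,

$$\mathrm{Obj}'(x)\ge(1-\xi^2)\mathrm{Obj}(x)-\xi B,\qquad\mathrm{Obj}(x)\ge(1-\xi^2)\mathrm{Obj}'(x).\tag{16}$$

After rescaling, the utilities are integers no larger than $n^2/\xi^3$. The new rates are at most $\delta'=\max\{\delta,2\xi^2\}\le1/9$, and $\sqrt{\delta'}\le\sqrt\delta+2\xi$.

*Step 3: Running time and total loss.* Choose $L=O(\xi^{-2})$ with $\kappa_L\le\xi$. Then S-LP has polynomial size. Round its logarithmic coefficients down to rationals with relative error at most $\xi$. For every $x$, this changes the flow value by a factor in $[1-\xi,1]$.

Apply (15) to the new instance, where $\rho^{-3}\ge1-6\sqrt{\delta'}$. Together with (16), this gives a ratio of at least

$$1-6(\sqrt\delta+2\xi)-3\xi-2\xi^2\ge1-6\sqrt\delta-\zeta.\qquad∎$$

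### A.6. Proof of Corollary 1

A feasible design $x$ has at most $N$ pairs. Trial points that are constant on each side give $\Phi(\lambda x)\le\Gamma$, so Theorem 1 gives $\mathrm{OPT}\le\rho\Gamma$.

The uniform vector $x_{ij}=N/(n_Dn_S)$ lies in $\mathcal P$. At this vector, $\Psi$ is the average over pairs of $n_Dh(a_i)+n_Sh(a_j)+\delta Na_ia_j$, and so is at least $\Gamma$. Rounding it and applying Theorems 1 and 2 gives $\mathrm{OPT}\ge\rho^{-2}\Gamma$. ∎

### A.7. Proof of Theorem 4

We use the gap version of bounded three-dimensional matching (Petrank 1994). An instance has $3q$ elements and $n$ triples, with each element in at least one and at most $b$ triples. There are absolute constants $b$ and $\alpha>0$ for which it is NP-hard to distinguish two cases:

- **Yes:** there are $q$ disjoint triples.
- **No:** every family of disjoint triples has size at most $(1-\alpha)q$.

Note that $n\le bq$. All implicit constants below are absolute.

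*Step 1: Construction.* Fix a rational $p\in[\bar p/2,\bar p]$ and a small absolute constant $c_0>0$. Put

$$m=\lceil40\ln(1/p)/p\rceil,\qquad\mu=\lfloor c_0m^{2/3}\rfloor.$$

For small $p$, we have $p\ge20\ln m/m$.

Each triple receives a *hub* of $m$ demands and $m$ suppliers with nonbinding caps. Every pair within a hub has probability $p$.

Each element receives $m^2$ *outside* demands and $m^2$ outside suppliers, all with cap one. Such an agent has probability $\mu/m^2\le p$ with every opposite-side agent of every hub whose triple contains the element. All other probabilities are zero, and all utilities equal one.

By monotonicity, we may assume that every outside agent is recommended to an eligible hub. Suppose hub $k$ receives $6m^2\ell_k$ outside agents. Then $0\le\ell_k\le1$ and $\sum_k\ell_k=q$.

*Step 2: The value of one hub.* Let $Y_k$ and $Y'_k$ count the accepted recommendations that join hub $k$ to outside suppliers and to outside demands, respectively. Counting agents on each side shows that this component has matching size at most $m+\min(Y_k,Y'_k)$.

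The two counts are independent binomials whose means sum to $6\mu\ell_k$. Their difference has standard deviation $\sqrt{6\mu\ell_k}-O(1)$.

We use the mean central limit theorem (Goldstein 2010). It implies that a sum of independent variables, each within distance one of its mean, is within Wasserstein distance $O(1)$ of the normal law with the same mean and variance. For a fixed variance, the absolute first moment of a normal variable is smallest at mean zero. Since $2\min(Y,Y')=Y+Y'-|Y-Y'|$,

$$\mathbb E\min(Y_k,Y'_k)\le3\mu\ell_k-\sqrt{3\mu\ell_k/\pi}+O(1).\tag{17}$$

When $\mathbb EY_k=\mathbb EY'_k$, equality holds up to $O(1)$.

*Step 3: The no case.* A hub with $\ell_k>5/6$ holds more than half of the outside agents of each of its three elements. Such hubs correspond to disjoint triples, so there are at most $(1-\alpha)q$ of them.

The other hubs have total load at least $\alpha q$, and each satisfies $\sqrt{\ell_k}\ge\sqrt{6/5}\,\ell_k$. Hence $\sum_k\sqrt{\ell_k}\ge(1+0.09\alpha)q$. By (17),

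$$\mathrm{OPT}\le nm+3\mu q-(1+0.09\alpha)\,q\sqrt{3\mu/\pi}+O(q).\tag{18}$$

*Step 4: The yes case.* Recommend all pairs within hubs. Send the outside agents to the $q$ hubs of an exact cover, with $3m$ outside agents per agent of those hubs.

Consider one selected hub. Let $Z$ and $Z'$ count its demands and suppliers that have an accepted outside partner. Counting pairs of acceptances at the same hub agent gives

$$\mathbb E(Y-Z)\le\frac m2\Big(\frac{3\mu}m\Big)^2=\frac{9\mu^2}{2m}.$$

The same bound holds for $Y'-Z'$.

Let $r=\min(Z,Z')$. Using only the outside responses, choose $r$ hub agents on each side and match them to outside partners. By Chebyshev's inequality, at least $m/2$ agents remain on each side, except with probability $O(1/m)$.

The responses among the remaining agents are still independent with probability $p\ge20\ln m/m$. A union bound over violations of Hall's condition shows that these agents lack a perfect matching with probability at most $2\sum_{s\ge1}m^{2s}e^{-psm/4}=O(1/m)$.

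Outside these two failure events, the hub yields $m+r\le2m$ matches. Its expected value is therefore at least

$$m+\mathbb E\min(Y,Y')-9\mu^2/m-O(1).$$

An unselected hub likewise yields at least $m-O(1)$. The equality case of (17) now gives

$$\mathrm{OPT}\ge nm+3\mu q-q\sqrt{3\mu/\pi}-9q\mu^2/m-O(q).\tag{19}$$

*Step 5: The gap.* We have $\mu^2/m\le c_0^{3/2}\sqrt\mu$. Choose $c_0$ small in terms of $\alpha$. For all sufficiently small $p$, the right side of (19) then exceeds that of (18) by $\Omega(q\sqrt\mu)$. Both are $O(qm)$, so the relative gap is

$$\Omega(\sqrt\mu/m)=\Omega(m^{-2/3})=\Omega\Big(\big(\bar p/\ln(1/\bar p)\big)^{2/3}\Big).$$

For fixed $\bar p$, the reduction takes polynomial time. ∎
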